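\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\algoname}{{\AE}qprop\xspace}
\newtheorem{thm}{Theorem}
\newtheorem{lma}[thm]{Lemma}
\newtheorem{hyp}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\lyap}{\mathcal{L}}
\newcommand{\ths}{\theta^\star}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Id}{Id}

\title{Agnostic Physics-Driven Learning as an Exact Flow:\\ a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short proof that \emph{Agnostic Equilibrium
Propagation} (\algoname) performs gradient descent, a theorem of
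Scellier, Mishra, Bengio and Ollivier. The proof covers the general form
of the theorem: any coupling energy, any two nudging values, and a
remainder quadratic in the learning rate even when only one of its two
factors is small. We follow the equilibrium parameter as the nudging
varies. Its velocity is exactly a preconditioned gradient, so the
physical update and the gradient step are integrals of a single function
along two sides of a triangle. The mean value inequality compares them.
This replaces both the two-stage a priori estimate of the original proof
and the expansion that relies on it.
\end{abstract}

\section{Introduction}

A physical system that relaxes to an energy minimum can serve as a
learning machine. In equilibrium propagation (Eqprop), one pulls its
output towards a target and deduces the gradient of the loss from the
change of equilibrium \citep{sb17}. In \algoname, introduced by
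\citet{smbo22}, the parameters relax too, and their displacement is
itself the gradient step. The main theorem of that paper makes this
precise. The learning rate is $\eps\beta$, where $1/\eps$ is the
stiffness with which the parameters are held and $\beta$ is the strength
of the pull, or \emph{nudging}.

The difficulty lies in the error term, which must be controlled in $\eps$
and $\beta$ jointly. The original proof looks only at the equilibria
before and after nudging, and has three stages. First, local strong
convexity and a chain of energy comparisons show that the parameter moves
by $O(\sqrt{\eps\beta})$. Second, an expansion of the equilibrium
conditions improves this to $O(\eps\beta)$. Third, a finer expansion uses
this bound to identify the leading term.

We look at the equilibria in between, and none of these stages is needed.
The argument rests on two observations:
\begin{enumerate}
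\item Differentiating the equilibrium condition with respect to the
nudging gives the update exactly, as an integral. The claimed gradient
step is the same integral, with the parameter and the metric frozen at
their initial values.
\item At $\eps=0$ the parameter and the metric do not feel the nudging.
Freezing them therefore changes the integrand by a factor $O(\eps\beta)$
less than its natural size $\eps$.
\end{enumerate}
The first observation already gives the basic theorem
(Theorem~\ref{thm:sgd}), and the second gives its general form
(Theorem~\ref{thm:general}). The statements about the Lyapunov function
come from one elementary inequality. Theorems~\ref{thm:sgd}--\ref{thm:general}
are due to \citet{smbo22} and are numbered as in that paper. Our
contribution is the proof, which uses only calculus.

\section{\algoname: Gradient Descent Along a Path of Equilibria}
\label{sec:aeqprop}

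All statements concern one training step, so we fix the example
$(x_t,y_t)$ and leave it out of the notation. The system has a parameter
$\theta$, a state $s$, an energy $E(\theta,s)$ and a cost $C(s)$. Its
equilibrium state under nudging $\beta$, and the cost of that state, are
\begin{equation}
s_\beta(\theta):=\argmin_s\{E(\theta,s)+\beta C(s)\},
\qquad
\ell_\beta(\theta):=C(s_\beta(\theta)).
\end{equation}
The loss is $\lyap:=\ell_0$. A coupling energy $U$ ties the parameter to
a control $u$, and the global energy is
\begin{equation}
\mathcal{E}(u,\theta,s,\eps,\beta):=U(u,\theta)/\eps+E(\theta,s)+\beta C(s).
\end{equation}
We call the coupling \emph{quadratic} if $U(u,\theta)=\norm{u-\theta}^2/2$.

\paragraph{The \algoname procedure.}
Let $\eps>0$ and $\beta_1<\beta_2$. In the first phase, the operator finds
a control $u_t$ that holds the parameter at $\theta_{t-1}$ under nudging
$\beta_1$. In the second, the control is left untouched and the nudging is
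raised to $\beta_2$:
\begin{align}
\label{eq:phase1}
\theta_{t-1}&=\argmin_\theta\,\min_s\,\mathcal{E}(u_t,\theta,s,\eps,\beta_1),\\
\label{eq:phase2}
\theta_{t}&=\argmin_\theta\,\min_s\,\mathcal{E}(u_t,\theta,s,\eps,\beta_2).
\end{align}
We work under the regularity conditions of \citet{smbo22}; the part that
we use is Assumption~\ref{hyp:tech} below.

\begin{thm}
\label{thm:sgd}
Take the quadratic coupling and $(\beta_1,\beta_2)=(0,\beta)$. Under
Assumption~\ref{hyp:tech}, as $\eps,\beta\to0$,
\begin{equation}
\label{eq:sgd}
\theta_t=\theta_{t-1}-\eps\beta\,\partial_\theta\lyap(\theta_{t-1})
+O(\eps^2\beta+\eps\beta^2).
\end{equation}
\end{thm}

Here is the reason. Let $\ths_b$ be the equilibrium parameter at an
intermediate nudging $b$, and let $M_b$ be the Hessian of
$\eps\min_s\mathcal{E}$ at that point. The chain rule gives
\begin{equation}
\label{eq:flow}
\partial_b\ths_b=-\eps\,M_b^{-1}\,\partial_\theta\ell_b(\ths_b).
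\end{equation}
The factor multiplying $-\eps$ is smooth, and equals
$\partial_\theta\lyap(\theta_{t-1})$ at $\eps=b=0$. It is thus
$\partial_\theta\lyap(\theta_{t-1})+O(\eps+\beta)$ for $0\le b\le\beta$,
and integration yields \eqref{eq:sgd}. Appendix~\ref{sec:general} states
the general theorem, and Appendix~\ref{sec:proofs} contains all proofs.

\textbf{Remark.}
The path $b\mapsto\ths_b$ is only a device for the proof. The operator may
switch the nudging on abruptly, since \eqref{eq:phase2} involves only its
final value.

\section{Monotone Improvement: The Lyapunov Function}

If we freeze $\ths_b$ and $M_b$ on the right of \eqref{eq:flow} and
integrate, we obtain the preconditioned gradient of the average
\begin{equation}
\label{eq:lyap}
\lyap_{\beta_1;\beta_2}(\theta):=\frac1{\beta_2-\beta_1}
\int_{\beta_1}^{\beta_2}\ell_b(\theta)\dd b.
\end{equation}
This is the Lyapunov function of \citet{smbo22}. It owes its name to the
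following property, in which nothing has to be small.

\begin{thm}
\label{thm:lyapunov}
Under Assumption~\ref{hyp:tech}, every step with
$(\beta_1,\beta_2)=(0,\beta)$ satisfies
$\lyap_{0;\beta}(\theta_t)\le\lyap_{0;\beta}(\theta_{t-1})$.
\end{thm}

\section{The Optimistic, Pessimistic, and Centered Variants}
\label{sec:variants}

The three variants of \algoname integrate \eqref{eq:flow} over different
intervals $[\beta_1,\beta_2]$ of length $\beta$:
\begin{itemize}
\item The \emph{optimistic} variant uses $[0,\beta]$. Its Lyapunov function
lies below the loss.
\item The \emph{pessimistic} variant uses $[-\beta,0]$. Its Lyapunov
function lies above the loss.
\item The \emph{centered} variant uses $[-\beta/2,\beta/2]$. Its Lyapunov
function is within $O(\beta^2)$ of the loss.
\end{itemize}
We prove Theorems~\ref{thm:sgd} and~\ref{thm:lyapunov} for the three
variants together. For the centered one, the remainder in \eqref{eq:sgd}
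improves to $O(\eps^2\beta+\eps\beta^3)$.

\section{A Closed-Form Illustration}

Take scalar variables, $E=(s-\theta)^2/2$, $C=s^2/2$, the quadratic
coupling and the optimistic variant. Then $u_t=\theta_{t-1}$. With
$r_b:=\eps b/(1+b)$, one finds
\[
\ell_b(\theta)=\frac{\theta^2}{2(1+b)^2},\qquad
M_b=1+r_b,\qquad
\ths_b=\frac{\theta_{t-1}}{1+r_b},
\]
and both sides of \eqref{eq:flow} equal
$-\eps\theta_{t-1}(1+b)^{-2}(1+r_b)^{-2}$. A gradient step on
$\lyap_{0;\beta}$ with learning rate $\eps\beta$ leads to
$(1-r_\beta)\theta_{t-1}$. This misses $\theta_t$ by
$r_\beta^2\theta_{t-1}/(1+r_\beta)$, so the order $\eps^2\beta^2$ of the
remainder in Theorem~\ref{thm:general} is attained.

\section{Related Work}

The ingredients of the proof come from two lines of work.

\paragraph{Equilibrium propagation.}
The closest work is \citet{smbo22}, which contains the only earlier proof
of Theorems~\ref{thm:sgd} and~\ref{thm:general} that we know. Appendix~D
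of that paper differentiates the equilibrium condition of the
\emph{state} at zero nudging, as motivation for \algoname. We make that
computation for the \emph{parameter}, at every nudging value, and
integrate it. This replaces their Sections~B.5 and~B.6. Our treatment of
the Lyapunov function condenses their comparison arguments (Sections~B.3
and~B.4), and we claim no new idea there.

The fact that the derivative of the minimal energy with respect to the
nudging is the cost underlies Eqprop \citep{sb17}. \citet{sekk23} carry
the properties of \eqref{eq:lyap} over to ordinary Eqprop, and
\citet{litman25} writes the finite-nudge gradient of a thermal system as
an integral over the nudging strength. In these works the parameter stays
fixed during relaxation, so there is no displacement to estimate.

\paragraph{Parametric optimization.}
Following a solution by differentiating its defining equation is the
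classical continuation method of \citet{davidenko53}. It is also the basis
of sensitivity analysis for minimizers \citep{fiacco76}; \citet{zs22}
review such formulae in connection with Eqprop. Lemma~\ref{lma:compare} is
folklore, known in physics as the zero-temperature Gibbs--Bogoliubov
inequality. The derivative formula that we draw from it is an envelope
theorem \citep[see][]{ms02}.

\section{Discussion, Limitations, and Conclusion}

We have derived the gradient descent property of \algoname from the exact
equation \eqref{eq:flow}. The derivation accounts for each factor of the
remainder $\eps^2(\beta_2-\beta_1)^2$. One $\eps$ is the speed of the flow,
the other appears because the nudging has no effect on the parameter at
$\eps=0$, and $(\beta_2-\beta_1)^2/2$ is the area of a triangle. The same
inequality serves for small $\eps$, for small nudging, and for both. The
lower bound on the cost, used in the original a priori estimate, is no
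longer required.

Like the original proof, ours assumes that the minimizers vary smoothly,
and does not describe jumps between basins. Its constants depend on
derivatives of the energy, which the operator of an unknown system cannot
be expected to know.

\appendix

\section{The General Form of Theorem~\ref{thm:sgd}: Any Coupling, Large
$\eps$ or Large Nudging}
\label{sec:general}

The coupling $U$ and the values $\beta_1<\beta_2$ are now arbitrary. The
sets $\Theta$, $\mathcal{U}$, $I_1$ and $I_2$ are the ranges of $\theta$,
$u$, $\beta$ and $\eps$ in Assumption~\ref{hyp:tech}.

\begin{thm}
\label{thm:general}
Assume parts (i) and (ii) of Assumption~\ref{hyp:tech}. Let
$\theta_{t-1}$, $u_t$ and $\theta_t$ satisfy
\eqref{eq:phase1}--\eqref{eq:phase2}, and set
\[
h:=\eps(\beta_2-\beta_1),\qquad
M:=\eps\,\partial_\theta^2
\Big[\min_s\mathcal{E}(u_t,\theta,s,\eps,\beta_1)\Big]_{\theta=\theta_{t-1}}.
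\]
\begin{enumerate}
\item[(a)] (Lyapunov property.) We have
$\lyap_{\beta_1;\beta_2}(\theta_t)\le\lyap_{\beta_1;\beta_2}(\theta_{t-1})$.

\item[(b)] (Riemannian SGD.) The matrix $M$ is positive definite. Given a
compact set $\mathcal{K}\subset\mathcal{U}$ and compact intervals
$B\subset I_1$ and $[0,\bar\eps]\subset I_2$, there is a constant $K$ such
that
\begin{equation}
\label{eq:riem}
\norm{\theta_t-\theta_{t-1}
+h\,M^{-1}\partial_\theta\lyap_{\beta_1;\beta_2}(\theta_{t-1})}
\le\tfrac12Kh^2
\end{equation}
whenever $u_t\in\mathcal{K}$, $\beta_1,\beta_2\in B$ and $\eps\le\bar\eps$.

\item[(c)] (Limits.) Assume also (iii). Then the left side of
\eqref{eq:riem} is $O(\eps^2(\beta_2-\beta_1)^2)$ as $\eps\to0$, as
$\beta_2\to\beta_1$, or both. As $\eps\to0$,
\[
M=\partial_\theta^2U(u^0,\theta_{t-1})+O(\eps),
\qquad\text{where}\quad
\theta_{t-1}=\argmin_\theta U(u^0,\theta).
\]
For the quadratic coupling, $M=\Id+O(\eps)$.

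\item[(d)] (Comparison with the loss.) At each point of $\Theta$, we have
$\lyap_{0;\beta_2}\le\lyap\le\lyap_{\beta_1;0}$ if $\beta_1<0<\beta_2$.
As the nudging values tend to $0$,
\[
\lyap_{\beta_1;\beta_2}=\lyap+O(|\beta_1|+|\beta_2|),
\qquad
\lyap_{-\beta/2;\beta/2}=\lyap+O(\beta^2).
\]
\end{enumerate}
\end{thm}

The original proof treats $\beta_1$ as fixed, by absorbing $\beta_1C$ into
$E$; this is the setting of (c). Part (b) also lets $\beta_1$ and
$\theta_{t-1}$ vary, as long as the control stays in a compact subset of
$\mathcal{U}$. This holds locally whenever the control depends
continuously on $(\eps,\beta_1,\theta_{t-1})$.\footnote{Some restriction on
the controls, such as (iii) or compactness, is necessary. If $u=(v,k)$ and
$U=k\norm{v-\theta}^2/2$, the choice $k=\eps$ with $v$ fixed makes the left
side of \eqref{eq:riem} independent of $\eps$.}

\section{Proofs}
\label{sec:proofs}

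This appendix is arranged as follows:
\begin{itemize}
\item Sections~\ref{sec:notation} and~\ref{sec:hyp} set out the notation
and the assumptions.
\item Section~\ref{sec:compare} proves parts (d) and (a) of
Theorem~\ref{thm:general}, and hence Theorem~\ref{thm:lyapunov}.
\item Section~\ref{sec:riem} contains the main argument, which proves parts
(b) and (c).
\item Section~\ref{sec:sgd} proves Theorem~\ref{thm:sgd}.
\end{itemize}

\subsection{Notation}
\label{sec:notation}

Minimizing over the state, and multiplying the global energy by $\eps$, we
obtain
\[
F(b,\theta):=\min_s\{E(\theta,s)+b\,C(s)\},
\qquad
G_b(\theta):=U(u,\theta)+\eps F(b,\theta).
\]
Note that $G_b$ makes sense at $\eps=0$. We write
\[
\ths_b:=\argmin_\theta G_b(\theta),
\qquad
M_b:=\partial_\theta^2G_b(\ths_b).
\]
The objects $G_b$, $\ths_b$ and $M_b$ also depend on $u$ and $\eps$, which
we regard as \emph{independent} variables. For $u=u_t$, the definitions
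read
\begin{equation}
\label{eq:ends}
\theta_{t-1}=\ths_{\beta_1},\qquad
\theta_t=\ths_{\beta_2},\qquad
M=M_{\beta_1}.
\end{equation}

\subsection{Technical Assumption: Smooth Minimizers}
\label{sec:hyp}

\begin{hyp}
\label{hyp:tech}
The functions $E$, $C$ and $U$ are smooth. The variables $\theta$, $s$ and
$u$ range over open subsets $\Theta$, $\mathcal{S}$ and $\mathcal{U}$ of
Euclidean spaces, and minima are taken over these sets. Nudging values
range over an open interval $I_1\ni0$, and $\eps$ over the nonnegative part
of an open interval $I_2\ni0$. On these ranges:
\begin{enumerate}
\item[(i)] The minimizer $s_b(\theta)$ exists, is unique, and is smooth in
$(b,\theta)$.
\item[(ii)] The minimizer $\ths_b$ exists, is unique, and is smooth in
$(u,\eps,b)$. The Hessian $M_b$ is positive definite.
\item[(iii)] For the given $\theta_{t-1}$ and $\beta_1$, the control is
$u_t=u^\eps$, where $\eps\mapsto u^\eps\in\mathcal{U}$ is a smooth curve
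along which $\ths_{\beta_1}=\theta_{t-1}$, including at $\eps=0$.
\end{enumerate}
\end{hyp}

\begin{rem}
This is Assumption~6 of \citet{smbo22}, stated without the normalization
$\beta_1=0$ of their Remark~4. We have dropped two conditions that we do
not use: the lower bound on $C$, and the positivity of the Hessian in $s$.
\end{rem}

By (i), both $\ell_b(\theta)$ and
$F(b,\theta)=E(\theta,s_b(\theta))+b\,\ell_b(\theta)$ are smooth in
$(b,\theta)$.

\subsection{Proof of the Properties of the Lyapunov Function}
\label{sec:compare}

\begin{lma}
\label{lma:compare}
If $p$ minimizes $f$ and $q$ minimizes $f+g$ over the same set, then
\[
g(q)\le\min(f+g)-\min f\le g(p).
\]
\end{lma}

\begin{proof}
Subtract $f(p)$ from $f(p)+g(q)\le f(q)+g(q)\le f(p)+g(p)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(d)]
For $a<b$, the lemma with $f=E(\theta,\cdot)+aC$ and $g=(b-a)C$ gives
\begin{equation}
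\label{eq:sandwich}
\ell_b(\theta)\le\frac{F(b,\theta)-F(a,\theta)}{b-a}\le\ell_a(\theta).
\end{equation}
Since $\ell_b(\theta)$ is continuous in $b$, it follows that
\begin{equation}
\label{eq:envelope}
\partial_bF(b,\theta)=\ell_b(\theta).
\end{equation}
So the middle term of \eqref{eq:sandwich} is $\lyap_{a;b}(\theta)$, and the
cases $a=0$ and $b=0$ are the two bounds. The two expansions follow by
averaging $\ell_b=\lyap+b\,\partial_b\ell_b|_{b=0}+O(b^2)$ over
$[\beta_1,\beta_2]$; on a centered interval the linear term averages to
zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(a) and
Theorem~\ref{thm:lyapunov}]
Apply the lemma to $f=G_{\beta_1}$ and
$g=G_{\beta_2}-G_{\beta_1}=h\,\lyap_{\beta_1;\beta_2}$, with
$p=\theta_{t-1}$ and $q=\theta_t$, and divide by $h>0$.
\end{proof}

\subsection{Proof of the Riemannian SGD Property}
\label{sec:riem}

\begin{proof}[Proof of Theorem~\ref{thm:general}(b)]
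By (ii), every $M_a$ is positive definite, and in particular so is $M$.
Hence
\[
V(a,b):=M_a^{-1}\,\partial_\theta\ell_b(\ths_a)
\]
is a smooth function of $(u,\eps,a,b)$. Differentiate the equilibrium
condition $\partial_\theta G_b(\ths_b)=0$ with respect to $b$. By
\eqref{eq:envelope}, the result is
$M_b\,\partial_b\ths_b+\eps\,\partial_\theta\ell_b(\ths_b)=0$. Thus
$\partial_b\ths_b=-\eps V(b,b)$, which is \eqref{eq:flow}. At $u=u_t$, by
\eqref{eq:ends} and the definition \eqref{eq:lyap}, we get
\begin{align}
\label{eq:true}
\theta_t-\theta_{t-1}
&=-\eps\int_{\beta_1}^{\beta_2}V(b,b)\dd b,\\
\label{eq:frozen}
-h\,M^{-1}\partial_\theta\lyap_{\beta_1;\beta_2}(\theta_{t-1})
&=-\eps\int_{\beta_1}^{\beta_2}V(\beta_1,b)\dd b.
\end{align}

At $\eps=0$ and for any $u$, the function $G_a=U(u,\cdot)$ does not depend
on $a$. Neither do $\ths_a$ and $M_a$, so $\partial_aV=0$ there. On the
compact set $\mathcal{K}\times[0,\bar\eps]\times B^2$ we therefore have
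$\norm{\partial_aV}\le K\eps$, where $K$ is the maximum of
$\norm{\partial_\eps\partial_aV}$ on that set. Hence \eqref{eq:true} and
\eqref{eq:frozen} differ in norm by at most
\[
\eps\int_{\beta_1}^{\beta_2}K\eps\,(b-\beta_1)\dd b=\tfrac12Kh^2.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(c)]
Part (b) with $\mathcal{K}=\{u^\eps:0\le\eps\le\bar\eps\}$ covers all three
limits. Since $u^\eps=u^0+O(\eps)$,
\[
M=\partial_\theta^2U(u^\eps,\theta_{t-1})
+\eps\,\partial_\theta^2F(\beta_1,\theta_{t-1})
=\partial_\theta^2U(u^0,\theta_{t-1})+O(\eps).
\]
Condition (iii) at $\eps=0$ says that $\theta_{t-1}$ minimizes
$U(u^0,\cdot)$. For the quadratic coupling, $\partial_\theta^2U=\Id$.
\end{proof}

\subsection{Proof of the SGD Property with Quadratic Coupling}
\label{sec:sgd}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
Let $[\beta_1,\beta_2]$ be any of the three intervals of
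Section~\ref{sec:variants}. The equilibrium condition of the first phase
reads
\[
u_t=\theta_{t-1}+\eps\,\partial_\theta F(\beta_1,\theta_{t-1}).
\]
Thus $\theta_{t-1}=u^0\in\mathcal{U}$, and $u_t=\theta_{t-1}+O(\eps)$
uniformly for small $\beta$. At $(u,\eps)=(\theta_{t-1},0)$ we have
$\ths_b=\theta_{t-1}$ and $M_b=\Id$. Since $V$ is smooth, its value at
$(u_t,\eps)$ is
\[
V(b,b)=\partial_\theta\ell_b(\theta_{t-1})+O(\eps)
=\partial_\theta\lyap(\theta_{t-1})+b\,w+O(\eps+b^2),
\]
where $w:=\partial_b\partial_\theta\ell_b(\theta_{t-1})|_{b=0}$. Inserting
this in \eqref{eq:true} gives \eqref{eq:sgd}. For the centered variant the
term $b\,w$ integrates to zero, which leaves a remainder
$O(\eps^2\beta+\eps\beta^3)$.
\end{proof}

\end{document}
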